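# Exact Prediction Error and Sharp Minimaxity of Gram–Schmidt Forward Regression in Ultra-High Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward regression is widely used when predictors far outnumber observations, but its prediction error under correlated designs has been known only up to constants. Chen, Gao, Jiang and Tsay (2025) proved that $m$ steps of Gram–Schmidt forward regression (GSFR) give error $O_p(m^{-1}+m\log p/n)$, under weak sparsity and two conditions limiting collinearity. We replace this rate by explicit bounds. Let $R$ bound the $\ell_1$-norm of the coefficients, and let $\lambda=\sigma(2\log p/n)^{1/2}$. For sub-Gaussian designs with any covariance matrix and errors with finite variance $\sigma^2$, the error is asymptotically at most $R^2/m+eR\lambda+m\lambda^2$. In ultra-high dimensions without pervasive factors, the exact worst-case error is $\max\{R^2/m,\ R\lambda+m\lambda^2\}$. In the same setting, a data-driven stopping rule attains the minimax value $R\lambda$ up to a factor arbitrarily close to one. This last property can fail when $p^\gamma$ predictors share a factor, for any $\gamma\in(0,1)$. For equicorrelated designs, a warm start restores it.

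## 1. Introduction

Consider the linear model
$$y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
where $p$ may grow exponentially with $n$. Forward regression (Wang, 2009) and the orthogonal greedy algorithm (OGA; Ing and Lai, 2011) fit (1.1) by adding one predictor at a time. Chen et al. (2025) studied a Gram–Schmidt form of forward regression. Their main theorem bounds its conditional mean squared prediction error $L_m$ after $m$ steps:
$$\max_{1\le m\le K_n}\frac{L_m}{m^{-1}+m\log p/n}=O_p(1),\qquad K_n=O\{(n/\log p)^{1/2}\}.\tag{1.2}$$
It assumes weak sparsity, sub-Gaussian predictors and errors with exponential moments. It also requires a lower bound on sparse eigenvalues and an $\ell_1$-bound on regressions among the predictors.

The order in (1.2) is well understood. The resulting rate $(\log p/n)^{1/2}$ is minimax (Raskutti et al., 2011). Barron et al. (2008) and Sancetta (2016) obtained it for greedy methods without eigenvalue conditions, the former for bounded responses and a truncated fit. Ing (2020), Kozbur (2020) and Stankewitz (2024) gave faster rates under stronger sparsity and eigenvalue conditions. None of these results identifies the constant.

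Sharp constants are known for orthogonal designs (Donoho and Johnstone, 1994; Abramovich et al., 2006). They are also known for convex penalties under exact sparsity and independent Gaussian predictors (Su and Candès, 2016; Guo et al., 2024). For forward selection with correlated predictors, Benjamini and Gavrilov (2009) examined minimax behavior by simulation. We know of no theorem giving its exact worst-case error under weak sparsity.

This paper makes three contributions. First, we prove (1.2) with explicit constants, on a longer path, and for errors with only two moments. For sub-Gaussian designs both collinearity conditions are removed. Second, for ultra-high dimensional designs without pervasive factors, we find the exact worst-case error along the path and show that GSFR can be stopped at the minimax constant. Third, we prove that pervasive factors can destroy this optimality, and we give a remedy.

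Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material that follows.

## 2. Methodology

The pairs $(\mathbf x_t,\varepsilon_t)$ are i.i.d. copies of $(\mathbf x,\varepsilon)$, where $\mathbf x$ and $\varepsilon$ are independent with mean zero. As in the proofs of Chen et al. (2025), $Ex_j^2=1$ and no intercept is fitted. The vector $\boldsymbol\beta$ and the law of $\mathbf x$ may depend on $n$. Put $f=\boldsymbol\beta'\mathbf x$ and $\Gamma=E\mathbf x\mathbf x'$, with principal submatrices $\Gamma(J)$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the law of $\mathbf x$, with the sample held fixed. Their sample versions are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Let $P_J$ be the sample projection onto $\{x_j:j\in J\}$, and let $y_J$ be the population projection of $f$ onto the same variables.

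### 2.1 Gram–Schmidt Forward Regression

For a fixed $\rho_1\ge0$, the score of Chen et al. (2025) is
$$\hat\mu_{J,j}=\frac{\langle (I-P_J)y,x_j\rangle_n}{\|(I-P_J)x_j\|_n+\rho_1(\log p/n)^{1/2}},\qquad 0/0=0.\tag{2.1}$$
Starting from $\hat J_0=\emptyset$, GSFR obtains $\hat J_{m+1}$ by adding an index that maximizes $|\hat\mu_{\hat J_m,j}|$. If all scores vanish, the model is left unchanged. The case $\rho_1=0$ is classical forward regression. Let $\hat y_m$ be the least squares predictor based on $\hat J_m$, let $r_m$ be its residual vector, and put
$$L_m=\|f-\hat y_m\|^2.$$

### 2.2 A Motivating Example

**Example 1.** Let $W,d_1,\dots,d_p$ be independent standard normal variables and let $0<\varrho<1$. Set $x_j=\varrho^{1/2}W+(1-\varrho)^{1/2}d_j$ in the block $j\le q$, and $x_j=d_j$ for $j>q$. Suppose that all nonzero coefficients lie in the block and equal $\theta>0$.

If $J$ contains at most $k$ block variables and $T=\sum_{j\notin J}\beta_j$, then
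$$\|f-y_J\|^2\ge(1-\varrho)\theta T+\frac{T^2}{\varrho^{-1}+k/(1-\varrho)}.\tag{2.2}$$
To see this, let $z$ be the sum of the coefficients of $f-y_J$ on the block variables in $J$. The left side is at least $\varrho(T+z)^2+(1-\varrho)(\theta T+z^2/k)$, and minimizing over $z$ gives (2.2).

The first term in (2.2) is the cost of missing small coefficients. The second is the cost of reproducing a factor with few variables. We shall see that the two costs can add in the worst case when the block is large, but not when it is small.

### 2.3 A Model Size Selection Rule

Fix $c>1$ and define
$$\hat m=\min\Big\{m\ge0:\ \max_j|\hat\mu_{\hat J_m,j}|\le c\,\|r_m\|_n(2\log p/n)^{1/2}\Big\}\wedge K_n.\tag{2.3}$$
This is the risk inflation threshold of Foster and George (1994), enlarged by the factor $c$, with the variance estimated from the current residual. It uses neither the error variance nor a bound on $\|\boldsymbol\beta\|_1$.

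## 3. Theoretical Properties

For a radius $R=R_n$, write
$$\lambda=\sigma(2\log p/n)^{1/2},\qquad s=R/\lambda,\qquad N=n/\log p.$$

**Assumption 1.** $\|\boldsymbol\beta\|_1\le R$, $p\to\infty$, $s\to\infty$, $s=o(K_n)$ and $K_n=o(N)$.

**Assumption 2.** The law of $\varepsilon$ is fixed and has variance $\sigma^2\in(0,\infty)$.

**Assumption 3.** For constants $\kappa,\delta>0$, one of the following holds.

(a) $E\exp\{g^2/(\kappa\|g\|^2)\}\le2$ for every nonzero linear combination $g$ of the predictors.

(b) $\max_jE\exp(x_j^2/\kappa)\le2$, $\ \min_{|J|\le2K_n}\lambda_{\min}(\Gamma(J))\ge\delta$, and $K_n\log^3N=o(N)$.

Assumption 1 holds for fixed $R$ whenever $N^{1/2}\ll K_n\ll N$ and $p\to\infty$. It also allows $R\to\infty$. Assumption 3(a) covers every Gaussian design, including singular ones. Assumption 3(b) retains the marginal tail and eigenvalue conditions of Chen et al. (2025) and drops their $\ell_1$-condition on the design. It asks more in one respect: the eigenvalue bound must hold for sets whose size exceeds $N^{1/2}$ by a diverging factor, which may grow arbitrarily slowly.

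**Theorem 1.** *Under Assumptions 1–3, uniformly in $1\le m\le K_n$,*
$$L_m\le(1+o_p(1))\Big(\frac{R^2}{m}+eR\lambda+m\lambda^2\Big),\qquad \|f-y_{\hat J_m}\|^2\le(1+o_p(1))\Big(\frac{R^2}{m}+eR\lambda\Big).$$

**Remark 1.** Since $2R\lambda\le R^2/m+m\lambda^2$, Theorem 1 gives the rate (1.2) for bounded $R$, on a path of length nearly $N$ instead of $N^{1/2}$. The constants do not involve $\Gamma$, $\kappa$ or $\delta$. By Theorem 3(ii), the coefficients of $R^2/m$ and $m\lambda^2$ cannot be reduced.

The exact results need one more condition.

**Assumption 4.** $\log n=o(\log p)$, and there are integers $M=p^{o(1)}$ such that $s\omega\to0$, where
$$\omega=M^{-1}\max_{|J|=M}\lambda_{\max}(\Gamma(J)).$$

The first part holds when $\log p\asymp n^\xi$ with $\xi>0$. The second then holds whenever $\lambda_{\max}(\Gamma)=p^{o(1)}$, by taking $M=\lceil n\lambda_{\max}(\Gamma)\rceil$. Examples are stationary predictors with absolutely summable correlations, and independent blocks of size polynomial in $n$ with arbitrary dependence inside each block.

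**Theorem 2.** *Under Assumptions 1–4, uniformly in $1\le m\le K_n$,*
$$L_m\le(1+o_p(1))\max\Big\{\frac{R^2}{m},\ R\lambda+m\lambda^2\Big\}.\tag{3.1}$$
*For each $c>1$, the rule (2.3) satisfies $\hat m=O_p(s)$, and*
$$\max_{0\le m\le\hat m}mL_m\le(1+o_p(1))R^2,\qquad L_{\hat m}\le(c+o_p(1))R\lambda.\tag{3.2}$$

**Remark 2.** By (3.2), the term $m\log p/n$ in (1.2) makes no first-order contribution before the stopping time. The sequence $\boldsymbol\beta$ is arbitrary, so both theorems hold uniformly over $\|\boldsymbol\beta\|_1\le R$. Their proofs use only that the denominator in (2.1) lies between $\|(I-P_J)x_j\|_n$ and $1+o(1)$. They therefore apply to OGA as well.

We next show that these bounds are exact.

**Theorem 3.** *Let $\varepsilon$ be Gaussian, let $\log n=o(\log p)$ and $\log p=o(n)$, and fix $\epsilon_0\in(0,1)$. Each inequality below holds with probability tending to one.*

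*(i) Under Assumptions 1–4, for every sequence of data-based predictors $\tilde y$ there are coefficients with $\|\boldsymbol\beta\|_1\le R$ such that*
$$\|f-\tilde y\|^2\ge(1-\epsilon_0)(R\lambda+\|\tilde y\|^2).$$

*(ii) Let $R$ and $K_n$ be as in Assumption 1, and let $m\to\infty$ with $m\le K_n$. There is a Gaussian model satisfying Assumptions 1–4 in which*
$$L_m\ge(1-\epsilon_0)\max\{R^2/m,\ R\lambda+m\lambda^2\}.$$

*(iii) For every $\gamma\in(0,1)$ there is a Gaussian model satisfying Assumptions 1–3, with $\lambda_{\max}(\Gamma)\le p^\gamma$, in which*
$$\min_{0\le m\le K_n}L_m\ge(1+\sqrt\gamma-\epsilon_0)R\lambda,$$
*while least squares over the $\ell_1$-ball of radius $R$ has error at most $(1+\epsilon_0)R\lambda$.*

**Remark 3.** By (i) and (3.2), stopped GSFR is within the factor $c$ of the minimax error, for each design satisfying Assumptions 3 and 4. By (ii), the right side of (3.1) is the exact worst-case error over these designs. Its minimum over $m$ is asymptotically $\frac{1+\sqrt5}{2}R\lambda$. Thus the best deterministic model size loses the golden ratio against data-driven stopping. By (iii), the sufficient condition $\lambda_{\max}(\Gamma)=p^{o(1)}$ cannot be relaxed to any fixed power of $p$, whatever stopping rule is used.

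Pervasive factors can be handled by forcing some predictors into the model. For a nonrandom set $J_0$ with nonsingular $\Gamma(J_0)$, let $\tilde x_j$ be the population residual of $x_j$ on $\{x_i:i\in J_0\}$. Assume $\tilde x_j\ne0$ for $j\notin J_0$.

**Corollary 1.** *Let $(\mathbf x,\varepsilon)$ be Gaussian and $\rho_1=0$. Suppose that the model with predictors $\tilde x_j/\|\tilde x_j\|$ and coefficients $\beta_j\|\tilde x_j\|$, $j\notin J_0$, satisfies Assumptions 1 and 4, and that $|J_0|=o(s\log p)$. Then GSFR started from $J_0$ and stopped by (2.3) has error at most $(c+o_p(1))R\lambda$.*

**Remark 4.** Take the equicorrelated design $x_j=d_j+\theta W$ of Example 5 in Chen et al. (2025), with $\|\boldsymbol\beta\|_1\le R_0$ fixed. Standardization is immaterial when $\rho_1=0$. Let $J_0$ contain any $\lceil\sqrt n\rceil$ predictors. The residual covariance matrix is $I+\vartheta\mathbf 1\mathbf 1'$ with $0\le\vartheta\le n^{-1/2}$, so the corollary applies with $M=n$. The error is at most $(c+o_p(1))R_0\lambda$ for every sequence $\theta$. This includes $\theta\to\infty$, where all pairwise correlations tend to one and the assumptions of (1.2) fail.

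## 4. Conclusion

Under weak sparsity, the prediction error of GSFR has an explicit bound that does not depend on the covariance of the predictors. In ultra-high dimensions without pervasive factors, the worst-case error is known exactly, and a simple stopping rule comes arbitrarily close to the minimax constant. We leave open whether the constant $e$ in Theorem 1 is optimal, and what the exact error is when $p$ is polynomial in $n$.

# Supplementary Material

Write $K=K_n$, and let $\mathcal G_k$ be the set of linear combinations of at most $k$ predictors. We abbreviate "with probability tending to one" as w.h.p. All $o(\cdot)$ terms are bounded by nonrandom sequences, uniformly in the step number. Note that $R\lambda=s\lambda^2$ and $K\lambda^2$ both tend to zero.

## A. Proof of Theorem 1

### A.1 Supporting lemmas

The first lemma is deterministic. The recursion for $1/C_k$ in part (ii) adapts the noiseless argument of DeVore and Temlyakov (1996).

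**Lemma 1.** *Let $y=f^*+\varepsilon^*$ in a Euclidean space, and let $\{0\}=V_0\subset\dots\subset V_m$ be subspaces whose dimensions increase by at most one. Let $P_k$ and $\Pi_k$ be the projections onto $V_k$ and $V_k+\mathbb Rf^*$. Put*
$$r_k=(I-P_k)y,\quad \mu_k=\|r_{k-1}-r_k\|,\quad B_k=\|(I-P_k)f^*\|^2,\quad C_k=\langle r_k,f^*\rangle.$$
*Suppose that, for some $R,\ell>0$ and $d\ge0$,*
$$C_{k-1}\le R\mu_k\quad(1\le k\le m),\qquad \|\Pi_k\varepsilon^*\|^2\le k\ell^2+d\quad(0\le k\le m).$$
*Let $R'=R+d/(2\ell)$.*

*(i) If $\tau\ge\ell$ and $\min_kC_k\le R\tau$, then $B_m\le R'\tau e^{\ell/\tau}\le R'\{\tau+(e-1)\ell\}$.*

*(ii) If $m\ge1$, then $B_m\le R'^2/m+eR'\ell$.*

*Proof.* Let $\psi_k$ be a unit vector in $V_k\cap V_{k-1}^\perp$ with $\langle y,\psi_k\rangle=\mu_k$, or zero if $V_k=V_{k-1}$. Put $\phi_k=\langle f^*,\psi_k\rangle$ and $\xi_k=\langle\varepsilon^*,\psi_k\rangle$, so that $\mu_k=\phi_k+\xi_k$. Define
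$$U_k=\|r_k\|^2-\|\varepsilon^*\|^2+k\ell^2+d.$$
At step $k$ the increments of $B$, $C$ and $U$ are $-\phi_k^2$, $-\mu_k\phi_k$ and $\ell^2-\mu_k^2$. Also $B_0+U_0-2C_0=d$.

For every real $a$ we have $\|(I-P_k)(y-af^*)\|^2\ge\|\varepsilon^*\|^2-\|\Pi_k\varepsilon^*\|^2$. Hence $U_k-2aC_k+a^2B_k\ge0$. Interpolate $B$, $C$ and $U$ linearly on $[0,m]$. This inequality is preserved, so at all times
$$U\ge0,\qquad e^{-u}B+e^uU\ge2C\quad(u\in\mathbb R).\tag{A.1}$$

(i) For $0<u\le1$, define
$$H(t,u)=(1+u)e^{-u}B(t)+(1-u)e^uU(t)-2C(t).$$
The coefficients of $B$ and $U$ are at most one, so $H(0,u)\le d$. By (A.1), $H\ge2u(e^{-u}B-C)$. Since $B$ is nonincreasing, it suffices to find $t$ with $C(t)\le R\tau$ and $H(t,\ell/\tau)\le d$. If $C_0\le R\tau$, take $t=0$.

Otherwise let $t^*$ be the first time at which $C=R\tau$. On $[0,t^*]$, put
$$u(t)=\frac{R\ell}{\min_{t'\le t}C(t')}\in(0,1],\qquad \Phi(t)=H(t,u(t))+2u(t)^2C(t)-2R\ell u(t).$$
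The function $\Phi$ is continuous and piecewise smooth. Within step $k$,
$$\begin{aligned}\Phi'={}&-(1+u)e^{-u}\phi_k^2+(1-u)e^u(\ell^2-\mu_k^2)+2(1-u^2)\mu_k\phi_k\\&+u'\{4uC-2R\ell-u(e^{-u}B+e^uU)\}.\end{aligned}$$
The running minimum of $C$ is at most $C_{k-1}\le R\mu_k$, so $\ell\le u\mu_k$. The first line is therefore at most
$$-(1+u)\{e^{-u/2}\phi_k-(1-u)e^{u/2}\mu_k\}^2\le0.$$
In the second line $u'\ge0$, and $u'>0$ only when $uC=R\ell$. In that case the expression in braces is nonpositive by (A.1). Hence $\Phi$ is nonincreasing. At both endpoints $uC=R\ell$, so $\Phi=H$ there, and $H(t^*,\ell/\tau)\le d$. The last inequality in (i) follows from convexity of the exponential on $[0,1]$.

(ii) Take $\tau=\ell+R'/m$ and $u=\ell/\tau$. Suppose that $C_k>R\tau$ for all $k\le m$. Using convexity of $1/x$, the bound $\mu_k\xi_k\le u\mu_k^2/2+\xi_k^2/(2u)$, and $\sum_k\xi_k^2\le m\ell^2+d$, we get
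$$\frac1{R\tau}>\frac1{C_m}-\frac1{C_0}\ge\sum_{k=1}^m\frac{\mu_k^2-\mu_k\xi_k}{C_{k-1}^2}\ge\frac{m(1-u/2)}{R^2}-\frac{m\ell^2+d}{2uR^2\tau^2}=\frac1{R\tau}.$$
This is a contradiction, so (i) applies and gives the claim. ∎

**Lemma 2.** *Under Assumptions 1–3, for every bounded function $h$, w.h.p.*
$$\big|\,\|h(\varepsilon)g\|_n^2-Eh(\varepsilon)^2\,\|g\|^2\big|\le o(1)\|g\|^2\qquad\text{for all }g\in\mathcal G_{2K}.$$

*Proof.* Combinations with zero variance vanish on the sample almost surely, so let $\|g\|=1$.

Under (a), Bernstein's inequality bounds the probability of a deviation larger than a fixed $\eta$ by $2e^{-c_\eta n}$, for each $g$. Take $1/4$-nets of the unit spheres of the spans involved. They have at most $\{9(p+1)\}^{2K}=e^{o(n)}$ points in total. The supremum of the absolute value of a quadratic form is at most twice its maximum on such a net, which proves the claim.

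Under (b) we use Theorem 1.1 of Brugiapaglia et al. (2021), which gives absolute constants $\eta_0,c_0,c_1>0$ with the following property. Let $\mathbf w_t\in\mathbb R^p$ be i.i.d. with coordinates bounded by $D$, let $\mathcal T\subset\{v:\|v\|_1^2\le S\}$, and let $0<\eta<\eta_0$. If $n\ge c_0D^2\eta^{-2}S\log(ep)\log^2(SD^2/\eta)$, then with probability at least $1-2\exp\{-\eta^2n/(SD^2)\}$,
$$\sup_{v\in\mathcal T}\Big|n^{-1}\sum_t(v'\mathbf w_t)^2-E(v'\mathbf w_1)^2\Big|\le c_1\eta\Big\{1+\sup_{v\in\mathcal T}E(v'\mathbf w_1)^2\Big\}.$$

Here $g=v'\mathbf x$ with $\|v\|_1^2\le S=2K/\delta$. Put $x_j^\sharp=x_j1\{x_j^2>2\kappa\log N\}$. Then $E\exp\{(x_j^\sharp)^2/(2\kappa)\}\le1+2/N$. This gives $\|x_j^\sharp\|^2\le4\kappa/N$ and, by Chernoff's bound, $\max_j\|x_j^\sharp\|_n^2\le8\kappa/N$ with probability at least $1-1/p$. Both norms of $v'\mathbf x^\sharp$ are then at most $(8\kappa S/N)^{1/2}=o(1)$. Apply the cited theorem to $\mathbf w=h(\varepsilon)(\mathbf x-\mathbf x^\sharp)$, with $D^2\asymp\log N$. Since $K\log^3N=o(N)$, its sample size condition holds for every fixed $\eta$, and its probability bound tends to one. ∎

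Let $\mathcal E_n$ be the event in Lemma 2 for $h=1$. It depends only on the design.

Call $w(J)\in[0,\infty]$, $|J|\le K$, a *code* if it depends only on the design and $\sum_Jp^{-w(J)}\le1$. Such weights are standard in model selection (Barron et al., 1999).

**Lemma 3.** *Under Assumptions 1–3, there are $\eta_n\to0$ and a nonrandom $f^*=\mathbf b'\mathbf x\in\mathcal G_K$, with $\|\mathbf b\|_1\le R$ and $\|f-f^*\|^2\le\eta_nR\lambda$, such that the following holds. Put $\varepsilon^*=y-f^*$, and let $\Pi_J$ be the sample projection onto $f^*$ and $\{x_j:j\in J\}$. For each code $w$, with probability at least $1-\eta_n$,*
$$\|\Pi_J\varepsilon^*\|_n^2\le\lambda^2\{(1+\eta_n)w(J)+\eta_n(|J|+s)\}\qquad\text{for all }|J|\le K.$$

*Proof.* It suffices to prove this for each fixed $\eta$ in place of $\eta_n$ and all $n\ge n_0(\eta)$, with $n_0$ independent of $w$. We can then let $\eta$ decrease slowly.

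We choose $f^*$ by Maurey's argument (Pisier, 1981). Average $\lceil As\rceil$ independent draws from a distribution on $\{\pm Rx_j\}$ with mean $f$, where $A$ is a large constant. Some realization satisfies $\|f-f^*\|^2\le s\lambda^2/A$. By Markov's inequality, with probability at least $1-A^{-1/2}$,
$$\|f-f^*\|_n^2\le A^{-1/2}s\lambda^2.\tag{A.2}$$

Given $\zeta\in(0,1)$, clip and center $\varepsilon$ to write $\varepsilon=h_1(\varepsilon)+h_2(\varepsilon)$. Here $h_1$ is bounded, $Eh_1=0$, $Eh_1^2\le\sigma^2$ and $Eh_2^2\le\zeta^2$.

*The unbounded part.* Given the errors, $\langle h_2,g\rangle_n$ is sub-Gaussian with parameter $O(\|h_2\|_n\|g\|/\sqrt n)$. This holds for every $g$ under (a), and for $g=x_j$ under (b). Under (a), take a union bound over $k$ and over $1/2$-nets for $\mathcal G_k$, which have at most $(5p)^k$ points. Under (b), take a union bound over $j$ and use $\|v\|_1\le(k/\delta)^{1/2}\|g\|$ for $g=v'\mathbf x\in\mathcal G_k$. Since $\|h_2\|_n\le2\zeta$ w.h.p., both cases give, w.h.p. and using $\mathcal E_n$,
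$$\|\Pi_Jh_2\|_n^2\le C\zeta^2(|J|+As)\lambda^2\qquad\text{for all }|J|\le K,\tag{A.3}$$
where $C$ depends only on $\kappa,\delta,\sigma$.

*The bounded part.* We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ for real $x$ (Delyon, 2009). For independent centered variables $X_t$, it shows that
$$\sum_tX_t\le z+\frac16\sum_tX_t^2+\frac13\sum_tEX_t^2$$
with probability at least $1-e^{-z}$. Condition on the design, fix $g\in\mathcal G_{2K}$ with $\|g\|_n=1$, and take $X_t=\{2z/(n\sigma^2)\}^{1/2}h_1(\varepsilon_t)g(\mathbf x_t)$. By Lemma 2, w.h.p. $\|h_1g\|_n^2\le(1+\zeta)\sigma^2$ for all such $g$. On that event, the last display implies $\langle h_1,g\rangle_n\le(1+\zeta)\sigma(2z/n)^{1/2}$.

Apply this on a $\zeta$-net of the unit sphere of the range of each $\Pi_J$, with
$$z=(w(J)+1)\log p+(|J|+1)\log(3/\zeta).$$
The failure probabilities sum to at most $1/p$. Since $p\to\infty$ and $s\to\infty$, we obtain
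$$\|\Pi_Jh_1\|_n^2\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\lambda^2\{w(J)+o(|J|+s)\}.\tag{A.4}$$

Combine (A.2)–(A.4) using $(a+b)^2\le(1+\eta/2)a^2+(1+2/\eta)b^2$, with $a=\|\Pi_Jh_1\|_n$. Choosing first $A$ large and then $\zeta$ small completes the proof. ∎

### A.2 Proof

Use the notation of Lemma 1 with the sample inner product, $f^*$ from Lemma 3, and $V_k$ spanned by the variables in $\hat J_k$. For $p\ge3$, $w(J)=|J|+1$ is a code, because $\sum_Jp^{-|J|}\le(1+1/p)^p\le e$. Thus w.h.p.
$$\|\Pi_k\varepsilon^*\|_n^2\le(1+o(1))k\lambda^2+o(R\lambda),\qquad0\le k\le K.\tag{A.5}$$

On $\mathcal E_n$, the denominator in (2.1) lies between $\|(I-P_J)x_j\|_n$ and $1+o(1)$. Hence, for some $R_1=(1+o(1))R$,
$$C_k\le R\max_j|\langle r_k,x_j\rangle_n|\le R_1\max_j|\hat\mu_{\hat J_k,j}|\le R_1\mu_{k+1}.\tag{A.6}$$
Lemma 1(ii), with $\ell=(1+o(1))\lambda$ and $d=o(R\lambda)$, gives
$$B_m\le(1+o(1))(R^2/m+eR\lambda).\tag{A.7}$$

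Now $\|f^*-\hat y_m\|_n^2=B_m+\|P_m\varepsilon^*\|_n^2$ and $f^*-\hat y_m\in\mathcal G_{2K}$. Since $\|f-f^*\|^2=o(R\lambda)$, Lemma 2 yields
$$L_m\le(1+o(1))\{B_m+\|\Pi_m\varepsilon^*\|_n^2\}+o(R\lambda).\tag{A.8}$$
Together with (A.5) and (A.7), this proves the first bound. Replacing $\hat y_m$ by the sample regression of $f^*$ on the same variables gives $\|f-y_{\hat J_m}\|^2\le(1+o(1))B_m+o(R\lambda)$, which proves the second. ∎

## B. Proof of Theorem 2

At each step only $p^{o(1)}$ variables can reduce the bias appreciably. Naming any other variable costs one unit of code length, but selecting it before $\hat m$ requires almost $c^2$ units of noise. We show that such selections are therefore rare.

We work on the events of Section A.2, and with $\|\varepsilon^*\|_n=\sigma+o(1)$, which holds w.h.p.

**Step 1: the stopping time.** By (A.5),
$$\|r_k\|_n^2\ge\|\varepsilon^*\|_n^2-\|\Pi_k\varepsilon^*\|_n^2\ge\sigma^2-o(1),\qquad k\le K.\tag{B.1}$$
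Hence (2.3) and (A.6) give
$$\mu_k\ge(c-o(1))\lambda,\qquad1\le k\le\hat m.\tag{B.2}$$
For $k=\lceil s\rceil$, (A.5) and (A.7) show that
$$\|r_k\|_n^2-\|\varepsilon^*\|_n^2\le2B_k+\|\Pi_k\varepsilon^*\|_n^2\le9s\lambda^2.$$
If $\hat m\ge k$, summing the squares of (B.2) and using the first inequality in (B.1) yields
$$(c^2-o(1))(\hat m-k)\le(1+o(1))\hat m+(9+o(1))s.$$
Thus $\hat m\le As<K$, with $A=(c^2+10)/(c^2-1)$.

**Step 2: few variables are useful.** For $|J|\le As$, put $h_J=(I-P_J)f^*$, $\nu=8(\omega+1/K)$ and
$$\mathcal N(J)=\{j:\ \langle h_J,x_j\rangle_n^2>\nu\|h_J\|_n^2\,\|(I-P_J)x_j\|_n^2\}.$$
Note that $s\nu\to0$. We claim that $|\mathcal N(J)|\le2M$ on $\mathcal E_n$.

By the definition of $\omega$, any set $Q$ of $M$ indices satisfies
$$\sum_{j\in Q}\langle g,x_j\rangle^2\le M\omega\|g\|^2\qquad\text{for all }g\in L^2.\tag{B.3}$$
Sum this over an orthonormal basis of the population span of $\{x_i:i\in J\}$. Since $|J|\omega<1/2$, fewer than $M$ predictors have a projection onto this span with squared norm above $1/2$. Every other predictor has $\|(I-P_J)x_j\|_n^2\ge1/4$ on $\mathcal E_n$.

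Suppose that $M$ of these other predictors belong to $\mathcal N(J)$. After sign changes, each satisfies $\langle h_J,x_j\rangle_n>\frac12\nu^{1/2}\|h_J\|_n$. The average $g$ of $K$ independent uniform draws from them satisfies the same inequality, and the mean of $\|g\|^2$ is at most $\omega+1/K$. Some realization therefore has $\|g\|_n^2\le2(\omega+1/K)=\nu/4$. This contradicts the Cauchy–Schwarz inequality and proves the claim.

**Step 3: a shorter code.** In a sequence $j_1,\dots,j_k$, call step $i$ *idle* if $j_i\notin\mathcal N(\{j_1,\dots,j_{i-1}\})$. Let $b(J)$ be the least number of idle steps among the orderings of $J$. At most $\binom kbp^b(2M)^{k-b}$ sequences of length $k\le As$ have exactly $b$ idle steps. Hence $\sum_{|J|=k}p^{-b(J)}\le(3M)^k$, and
$$w(J)=b(J)+(|J|+1)\frac{\log(6M)}{\log p}$$
is a code. Here we set $w=\infty$ if $|J|>As$ or if $\mathcal E_n$ fails. Let $b$ be the number of idle steps taken by GSFR up to $\hat m$. Lemma 3 and $\log M=o(\log p)$ give, w.h.p.,
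$$\sum_{k\le\hat m}\xi_k^2\le\|\Pi_{\hat m}\varepsilon^*\|_n^2\le\lambda^2\{b+o(s)\}.\tag{B.4}$$

**Step 4: idle steps are rare.** Let $k_0=\lceil s(s\nu)^{1/2}\rceil=o(s)$. At an idle step $k$ with $k_0<k\le\hat m$, (A.7) gives
$$\phi_k^2\le\nu B_{k_0}\le2\lambda^2\{(s\nu)^{1/2}+es\nu\}=o(\lambda^2).$$
By (B.2), $\xi_k=\mu_k-\phi_k\ge(c-o(1))\lambda$ at such a step. Now (B.4) implies $(c^2-o(1))(b-k_0)\le b+o(s)$. Since $c>1$, we get $b=o(s)$. Consequently, for a nonrandom positive $d=o(R\lambda)$,
$$\|\Pi_k\varepsilon^*\|_n^2\le d,\qquad k\le\hat m.\tag{B.5}$$

**Step 5: conclusion.** Apply Lemma 1 again up to time $\hat m$, now with this $d$ and $\ell=(d\lambda/R)^{1/2}=o(\lambda)$. Then $R'=(1+o(1))R$. For $1\le m\le\hat m$ we have $R\lambda\le AR^2/m$. Lemma 1(ii), (A.8) and (B.5) therefore give $L_m\le(1+o(1))R^2/m$.

By (2.3) and (A.6), $C_{\hat m}\le R_1\tau$ with $\tau=c\lambda\|r_{\hat m}\|_n/\sigma$, and $\tau\ge\ell$ by (B.1). Since $\|r_{\hat m}\|_n\le\|\varepsilon^*\|_n+B_{\hat m}^{1/2}$, Lemma 1(i) gives
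$$B_{\hat m}\le(c+o(1))R\lambda\,(1+B_{\hat m}^{1/2}/\sigma).$$
As $R\lambda\to0$, this forces $B_{\hat m}=o(1)$, and hence $B_{\hat m}\le(c+o(1))R\lambda$. With (A.8) and (B.5), this proves (3.2).

For $m>\hat m$, the inequality $B_m\le B_{\hat m}$, (A.5) and (A.8) give $L_m\le(1+o(1))(cR\lambda+m\lambda^2)$. The path does not depend on $c$, and $c>1$ is arbitrary. This proves (3.1). ∎

## C. Proof of Theorem 3

**Part (i).** We place spikes just below the noise level, as in Donoho and Johnstone (1994), and use a standard change of measure. Fix $a\in(0,1)$, and put $\theta=a\lambda$ and $k=\lfloor R/\theta\rfloor$. Draw $f=\theta\sum_{i\le k}\pm x_{j_i}$ with independent uniform signs and indices.

For any $g\in L^2$, (B.3) shows that the list
$$\mathcal L(g)=\{j:\langle g,x_j\rangle^2>\omega\|g\|^2\}$$
has fewer than $M$ members. In particular, $E\Gamma_{j_1j_2}^2\le\omega+M/p\to0$. So $\|f\|^2/\theta^2$ has mean $k$ and variance $2k(k-1)E\Gamma_{j_1j_2}^2=o(k^2)$. Hence $\|f\|^2=(a+o_p(1))R\lambda$.

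Condition on a design in $\mathcal E_n$, on the signs, and on $j_2,\dots,j_k$. Let $\mathbb P_j$ be the law of the responses when $j_1=j$, and let $\mathbb P_0$ be their law with the first spike deleted. Under $\mathbb P_j$, the variable $\log(d\mathbb P_j/d\mathbb P_0)$ is normal with mean $v$ and variance $2v$, where $v=a^2\|x_j\|_n^2\log p\le a\log p$. Put $a'=(1+a)/2$. Splitting according to whether the likelihood ratio exceeds $p^{a'}$ gives
$$\frac1p\sum_j\mathbb P_j\{j\in\mathcal L(\tilde y)\}\le p^{-(a'-a)^2/4}+p^{a'-1}\sum_j\mathbb P_0\{j\in\mathcal L(\tilde y)\}\le p^{-(a'-a)^2/4}+Mp^{a'-1}.$$

Both $k$ and $M$ are $p^{o(1)}$, so w.h.p. no $j_i$ belongs to $\mathcal L(\tilde y)$. In that case
$$2|\langle f,\tilde y\rangle|\le2R\omega^{1/2}\|\tilde y\|\le(s\omega)^{1/2}(R\lambda+\|\tilde y\|^2).$$
For $a>1-\epsilon_0$, expanding $\|f-\tilde y\|^2$ proves the claim under the prior. It therefore holds for some nonrandom sequence $\boldsymbol\beta$.

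**Part (ii).** We give one model for each term and, for each $n$, use the model for the larger term.

For $R^2/m$, take Example 1 with $q=n$, $\varrho=m^{-1/2}$ and $\beta_j=R/n$ throughout the block. Then $\lambda_{\max}(\Gamma)\le n$, so Assumption 4 holds. Since $m=o(n)$, (2.2) gives $L_m\ge(1-o(1))R^2/m$.

For $R\lambda+m\lambda^2$, take $\Gamma=I$ and the coefficients supplied by part (i) for $\tilde y=\hat y_m$, with $\epsilon_0/2$ in place of $\epsilon_0$. Their support $S$ has at most $n$ elements. Fix $a\in(0,1)$ and $J$ with $|J|\le K$, and put $r=(I-P_J)y$. Given $r$, the variables $\sqrt n\langle r,x_j\rangle_n/\|r\|_n$, $j\notin J\cup S$, are independent standard normal. They are all below $(2a\log p)^{1/2}$ with probability at most $\exp(-p^{1-a-o(1)})$.

This bound survives a union over the $e^{o(n)}$ sets $J$. By (A.6) and (B.1), w.h.p. $\mu_k^2\ge(a-o(1))\lambda^2$ for all $k\le K$. Thus $\|\hat y_m\|_n^2=\sum_{k\le m}\mu_k^2\ge(a-o(1))m\lambda^2$. Lemma 2 and part (i) finish the proof when $a$ is close to one.

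**Part (iii).** Take Example 1 with $\sigma=1$, $q=\lfloor p^\gamma\rfloor$ and $R=\varrho=\lambda^{1/3}$. Then $R\to0$, $s\to\infty$ and $1/\varrho=o(s)$. Let $K$ be any sequence allowed by Assumption 1. Fix $a\in(0,\sqrt\gamma)$, and set $\beta_j=\theta=a\lambda$ on a set $S$ of $\lfloor R/\theta\rfloor$ block indices.

Put $z_j=\langle\varepsilon,x_j\rangle_n+\beta_j$. Given the errors, the variables $\langle\varepsilon,x_j\rangle_n$ are independent normal with variances $(1+o_p(1))/n$, apart from a common shift of size $o_p(\lambda)$ in the block. Since $\log n=o(\log p)$, the following hold w.h.p.:

- $z_j=(a+o(1))\lambda$ on $S$, and $|z_j|\le(\sqrt\gamma+o(1))\lambda$ throughout the block.
- At least $n$ block indices have $z_j\ge(\sqrt\gamma-o(1))\lambda$.
- At least $n$ indices outside the block have $z_j\ge(1-o(1))\lambda$.

In addition, w.h.p. the entries of the sample Gram matrix differ from those of $\Gamma$ by $O(\lambda)$.

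Fix a small $\eta>0$ with $(1+4\eta)\sqrt\gamma<1$, and consider $\eta s\le k\le17s$. Let $\hat{\boldsymbol\beta}$ be the coefficient vector of $\hat y_k$, and put $v=\boldsymbol\beta-\hat{\boldsymbol\beta}$. Theorem 1 gives $(1-\varrho)\|v\|_2^2\le L_k=O(R\lambda)$. As $v$ has $O(s)$ nonzero entries, $\|v\|_1=O(R)=o(1)$. With $\alpha_k=\varrho\sum_{j\le q}v_j$, it follows that, uniformly in $j$,
$$\langle r_k,x_j\rangle_n=\begin{cases}z_j+\alpha_k-(1-\varrho)\hat\beta_j+o(\lambda),&j\le q,\\ z_j-\hat\beta_j+o(\lambda),&j>q.\end{cases}\tag{C.1}$$
For unselected variables, the denominators in (2.1) are $1+o(1)$ by Lemma 2, because $\lambda_{\min}(\Gamma)=1-\varrho\to1$. In particular,
$$\mu_{k+1}\ge(1-o(1))\lambda.\tag{C.2}$$

Let $n_k$ be the number of block variables in $\hat J_k$. Summing their normal equations and using (C.1) gives
$$\Big(n_k+\frac{1-\varrho}{\varrho}\Big)\alpha_k=R-\sum_{j\in\hat J_k,\ j\le q}z_j+o(R).\tag{C.3}$$
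If $\eta s\le n_k\le(1+4\eta)s$, then $\alpha_k/\lambda$ lies between two positive constants. A block variable $j$ selected at the next step must beat its competitors inside and outside the block, so
$$|z_j+\alpha_k|\ge\max\{\sqrt\gamma\,\lambda+\alpha_k,\ \lambda\}-o(\lambda).$$
Hence $z_j=(\sqrt\gamma+o(1))\lambda$, so $j\notin S$. Moreover $\sqrt\gamma\,\lambda+\alpha_k\ge(1-o(1))\lambda$.

The conclusion on $z_j$ also applies to each earlier block selection after the first $\lceil\eta s\rceil$. Then (C.3) gives
$$n_k(\sqrt\gamma\,\lambda+\alpha_k)\le(1+2\eta+o(1))R,$$
so the new selection is possible only if $n_k\le(1+3\eta)s$. Since $n_k$ grows by at most one per step, it stays below $(1+4\eta)s$ up to time $17s$. At most $\lceil\eta s\rceil$ members of $S$ are selected by then. By (2.2) with $T\ge(1-\eta)R$,
$$\min_{m\le17s}L_m\ge\Big\{a(1-\eta)+\frac{(1-\eta)^2}{1+4\eta}-o(1)\Big\}R\lambda.$$
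This is the required bound for $m\le17s$, when $\eta$ is small and $a$ is close to $\sqrt\gamma$.

For $m>17s$, (C.2) and Lemma 2 give $\|\hat y_m-\hat y_{\lceil s\rceil}\|^2\ge(16-o(1))R\lambda$. Theorem 1 gives $L_{\lceil s\rceil}\le5R\lambda$. Thus $L_m\ge(4-\sqrt5-o(1))^2R\lambda>2R\lambda$.

Finally, the constrained least squares fit $\tilde y$ is the projection of $y$ onto a convex set containing $f$. Therefore
$$\|\tilde y-f\|_n^2\le\langle\varepsilon,\tilde y-f\rangle_n\le R\max_j|\langle\varepsilon,x_j\rangle_n|+R\max_{j\in S}|\langle\varepsilon,x_j\rangle_n|=(1+o_p(1))R\lambda.$$
The squared sample and population norms of $\tilde y-f$ differ by $O_p(R^2\lambda)=o_p(R\lambda)$. ∎

## D. Proof of Corollary 1

Let $X_0$ be the design matrix for $J_0$, and let $k_0=|J_0|=o(n)$. Given $X_0$, express the data in an orthonormal basis of the orthogonal complement of its columns. By Gaussian rotation invariance, this produces $n-k_0$ i.i.d. observations from the model with predictors $\tilde x_j$. GSFR started from $J_0$ coincides with GSFR on these reduced data.

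The rule (2.3) compares a partial correlation with a threshold. It thus becomes the same rule for the reduced data, with $c$ replaced by a sequence converging to $c$. The proof of Theorem 2 is unaffected by this change. Hence the error $\tilde L$ in the reduced model is at most $(c+o_p(1))R\lambda$.

The full error is $\tilde L+\mathbf a'\Gamma(J_0)\mathbf a$, where $\mathbf a$ is the least squares coefficient of $\varepsilon+\sum_{j\notin J_0}(\beta_j-\hat\beta_j)\tilde x_j$ on $X_0$. Given $X_0$, the projections of $\varepsilon$ and the $\tilde x_j$ onto its columns are independent of the reduced data. Given $X_0$ and the reduced data, $\mathbf a$ is therefore centered normal with covariance $(\sigma^2+\tilde L)(X_0'X_0)^{-1}$. Since
$$E\,\mathrm{tr}\{\Gamma(J_0)(X_0'X_0)^{-1}\}=\frac{k_0}{n-k_0-1},$$
the additional error is $O_p(k_0/n)=o_p(R\lambda)$. ∎
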